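# A multiplier-free proof of the empirical likelihood asymptotics for marginal analysis of longitudinal data with dropout

Claude

*Autonomous unpublished manuscript*

**Summary.** Chen et al. (2019) built two model selection criteria for longitudinal data with dropout on an empirical likelihood ratio. Their main theorem gives the linear expansion and joint normality of the maximum empirical likelihood estimators, and the chi-squared limit of the maximized ratio. The usual proofs of such results construct a Lagrange multiplier, bound it and expand it. We prove all three conclusions from one elementary finite-sample inequality, which gives both the root-$n$ rate and the quadratic approximation. The proof uses no multiplier, convex hull argument, first-order condition for the maximizer or partitioned matrix inverse. It needs one derivative and a square-integrable envelope. We also obtain a necessary and sufficient condition for the weighted generalized estimating equation estimator to be asymptotically equivalent to the empirical likelihood estimator.

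**Key words:** Empirical likelihood; Longitudinal data; Missing at random; Model selection; Weighted generalized estimating equation; Wilks' theorem.

## 1. Introduction

Subjects in longitudinal studies often leave before their last scheduled visit. When leaving depends on earlier outcomes, the generalized estimating equations of Liang and Zeger (1986) can be biased. Robins et al. (1995) removed this bias for data missing at random (MAR) by inverse probability weighting, which gives the weighted generalized estimating equation (WGEE). The analyst must still choose a mean model and a correlation structure. Chen et al. (2019) proposed the criteria JEAIC and JEBIC for making both choices together. Each adds a penalty to an empirical likelihood ratio that combines the equations for the mean, the correlation and the dropout model.

The large-sample basis of these criteria is Theorem 1 of that paper, which belongs to the theory begun by Owen (1988), developed by Qin and Lawless (1994), and applied to missing data by Qin et al. (2009). The classical argument has four stages: 1) show that a Lagrange multiplier exists and is small; 2) locate the estimator in a shrinking ball; 3) expand the first-order conditions for the parameter and the multiplier jointly; 4) invert the resulting block system. Later proofs shorten some of these stages, as reviewed in Section 2.3.1.

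In this paper, we bound the likelihood ratio from both sides without solving the optimization that defines it. The numbers $1-t_i$, for an explicit linear function $t_i$ of the data, give feasible weights and hence one bound. The numbers $1+t_i$ give the opposite bound through $\log u\le u-1$. What remains is a least squares problem, which one change of coordinates splits into a marginal-model part and a dropout part.

Section 2 sets up the model, reviews earlier proofs, and states the inequality and the theorems. Section 3 is a discussion. Complete proofs are in the Supporting Information that follows it.

## 2. Methodology

### 2.1 Notation

Subject $i=1,\dots,n$ has outcomes $Y_i=(Y_{i1},\dots,Y_{iT})'$, a $T\times L$ matrix $X_{Fi}$ of all covariates under consideration, and dropout predictors $H_i=(H_{i2},\dots,H_{iT})$. Write $F_i=(X_{Fi},Y_i,H_i)$. The indicators of being observed satisfy $1=R_{i1}\ge\dots\ge R_{iT}$. The vector $H_{ij}$ may contain past outcomes and is observed whenever $R_{i,j-1}=1$.

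A candidate model uses the first $p$ covariates, so its mean $\mu_i$ is evaluated at $\tilde\beta=(\beta',0')'\in\mathbb R^L$. It has variances $\phi\nu(\mu_{ij})$ with $\phi$ known, and lag correlations $\rho^c=(\rho_1^c,\dots,\rho^c_{T-1})'$. Let $\gamma$ collect $\beta$ and the free parameters of $\rho^c$. Let $\theta\in\mathbb R^q$ be the dropout parameter, and put $\eta=(\gamma',\theta')'$, with dimension $\tilde p$ and true value $\eta_0$. We write $|\cdot|$ for the Euclidean norm and its operator norm.

### 2.2 WGEE and the empirical likelihood ratio

The dropout model specifies $\operatorname{logit}\lambda_{ij}(\theta)=H_{ij}'\theta$ for the probability of remaining at visit $j$. Put $\omega_{ij}=\prod_{k=2}^j\lambda_{ik}$ and $W_i=\operatorname{diag}(R_{ij}/\omega_{ij})$. The dropout score is

$$
s_i(\theta)=\sum_{j=2}^T R_{i,j-1}\{R_{ij}-\lambda_{ij}(\theta)\}H_{ij}.
$$

Let $D_i=\partial\mu_i/\partial\tilde\beta'$, let $V_i$ be the working covariance matrix, and let $e_{ij}=(Y_{ij}-\mu_{ij})/\nu(\mu_{ij})^{1/2}$. Define

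$$
U_{im}=\sum_{j=1}^{T-m}\frac{R_{i,j+m}}{\omega_{i,j+m}}e_{ij}e_{i,j+m},\qquad
g_i(\eta)=\begin{pmatrix}D_i'V_i^{-1}W_i(Y_i-\mu_i)\\ \{U_{im}-(T-m)\phi\rho^c_m\}_{m=1}^{T-1}\end{pmatrix},\qquad
G_i=\begin{pmatrix}g_i\\ s_i\end{pmatrix}.
$$

The vector $G_i$ has $\tilde L=L+T-1+q$ components. The full estimating function of Chen et al. (2019, equation 4) is $G_i(\eta)+c(\gamma)/n$, where $c(\gamma)=(0',p\phi\rho^{c\prime},0')'$ is a bounded, nonrandom degrees-of-freedom correction. Their ratio is

$$
R^F(\eta)=\sup\Big\{\prod_{i=1}^n np_i:\ p_i>0,\ \sum_i p_i=1,\ \sum_i p_i\{G_i(\eta)+c(\gamma)/n\}=0\Big\}.\tag{1}
$$

We put $\ell(\eta)=-2\log R^F(\eta)$, with $\ell(\eta)=\infty$ if no weights are feasible.

### 2.3 Asymptotic theory

#### 2.3.1 Overview of Existing Proofs

Qin and Lawless (1994) follow the four stages above, using a ball of radius $n^{-1/3}$, two derivatives and third moments. Newey and Smith (2004) need only one derivative and moments of some order above two. They use three preliminary lemmas on the dual problem and then expand the joint first-order conditions. Our proof of the rate borrows the idea of their Lemma A3, which evaluates the dual objective in the direction of the sample mean.

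Peng and Schick (2013, Section 5) give a deterministic quadratic approximation to the log ratio. They obtain it by placing zero inside the convex hull and then bounding the multiplier. Peng and Schick (2018) derive the estimation theory, including nonsmooth cases, from a uniform local quadratic expansion. Our last step, a comparison with the minimizer of a quadratic, is of the same kind and is familiar from Pakes and Pollard (1989).

Duchi et al. (2021) and Namkoong (2026) work directly with the weights, for general divergences, and are closest in spirit to our inequality. The latter compares the optimal weights with the Euclidean likelihood weights of Owen (1991), which we also use. It treats functionals of a mean, where the vectors being reweighted do not depend on the parameter.

#### 2.3.2 Proposed Inequality

The following lemma is the only fact about empirical likelihood that the asymptotic argument uses.

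**Lemma 1.** *Let $x_1,\dots,x_n$ be vectors with mean $\bar x$ and covariance $M=n^{-1}\sum_i(x_i-\bar x)(x_i-\bar x)'$. Let $\ell$ be the infimum of $-2\sum_i\log(np_i)$ over positive weights with $\sum_ip_i=1$ and $\sum_ip_ix_i=0$. If a vector $a$ satisfies $\tau=\max_i|a'(x_i-\bar x)|<1$, then*

$$
\ell\ \ge\ 2n\,a'\bar x-\frac{n\,a'Ma}{1-\tau}.\tag{2}
$$

*If also $Ma=\bar x$, then feasible weights exist and*

$$
|\ell-n\,a'Ma|\ \le\ \frac{\tau}{1-\tau}\,n\,a'Ma.\tag{3}
$$

Inequality (2) is a form of weak duality, and factors such as $1/(1-\tau)$ are familiar from the theory of self-concordance (see Owen, 2013). The simplification is that the same $a$ serves in both bounds, so no optimal multiplier or optimal weights have to be studied. Moreover, (2) holds even when $M$ is singular or no weights are feasible. It can therefore be used over the whole parameter set, before consistency is known.

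#### 2.3.3 Asymptotic Properties of the Estimators

We drop the subject index inside expectations and assume the following.

**Condition 1.** The pairs $(F_i,R_i)$ are independent and identically distributed, and $\Pr(R_{ij}=1\mid R_{i,j-1}=1,F_i)=\lambda_{ij}(\theta_0)$. At $\eta_0$, $EG=0$ and $EGG'$ is positive definite.

**Condition 2.** On a closed ball $\mathcal B$ centered at $\eta_0$, $G$ is continuously differentiable and $E\sup_{\mathcal B}|\partial G/\partial\eta'|<\infty$. At $\eta_0$, $E(\partial g/\partial\gamma')$ has full column rank.

**Condition 3.** The ratio is maximized over a compact set $\mathcal N\supseteq\mathcal B$ on which $G$ is continuous, $E\sup_{\mathcal N}|G|^2<\infty$, and $EG$ vanishes only at $\eta_0$.

Chen et al. (2019) list their conditions in an online supplement that we have not seen. They cite Qin and Lawless (1994) as a basis for their derivation, and later work of the same group adopts the conditions of that paper (Chen et al., 2020, Condition 1). We therefore take those conditions as the benchmark. They require a nonsingular covariance, a Jacobian of full rank, and local integrable bounds on $|G|^3$ and on two continuous derivatives of $G$.

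Under correct specification they imply Conditions 1–3 with $\mathcal N=\mathcal B$ sufficiently small, because a Jacobian of full column rank makes $\eta_0$ an isolated zero of $EG$. Theorem 1 then puts the maximizer over $\mathcal B$ within $O_p(n^{-1/2})$ of $\eta_0$, so it also covers maximization over the ball of radius $n^{-1/3}$. A larger $\mathcal N$ gives the result for the global maximizer.

**Theorem 1** (Chen et al., 2019, Theorem 1). *With all functions evaluated at $\eta_0$, let*

$$
\Delta=E\frac{\partial g}{\partial\gamma'},\qquad \Gamma=E\frac{\partial g}{\partial\theta'},\qquad \Omega=(Ess')^{-1},\qquad \Lambda=Egg'-\Gamma\Omega\Gamma',
$$

$$
A_*=\Delta'\Lambda^{-1},\qquad V_*=(\Delta'\Lambda^{-1}\Delta)^{-1},\qquad S_{n\theta}=\frac1n\sum_is_i,\qquad Q_n^*=\frac1n\sum_ig_i+\Gamma\Omega S_{n\theta}.
$$

*Under Conditions 1–3, $R^F$ attains a positive maximum on $\mathcal N$ with probability tending to one. Let $\hat\eta_{EL}\in\mathcal N$ be a maximizer, or any estimator with $\ell(\hat\eta_{EL})\le\inf_{\mathcal N}\ell+o_p(1)$. Then the following hold.*

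*(1) The estimators have the expansion*

$$
\begin{pmatrix}\hat\gamma_{EL}-\gamma_0\\ \hat\theta_{EL}-\theta_0\end{pmatrix}
=\begin{pmatrix}-V_*A_*Q_n^*\\ \Omega S_{n\theta}\end{pmatrix}+o_p(n^{-1/2}).
$$

*(2) $\sqrt n(\hat\eta_{EL}-\eta_0)\to_d N\{0,\operatorname{diag}(\Sigma_{11},\Sigma_{22})\}$, where*

$$
\Sigma_{11}=V_*A_*\operatorname{Cov}(\sqrt nQ_n^*)A_*'V_*'=V_*,\qquad \Sigma_{22}=\Omega\operatorname{Cov}(\sqrt nS_{n\theta})\Omega'=\Omega.
$$

*(3) $-2\log R^F(\hat\eta_{EL})\to_d\chi^2_{\tilde L-\tilde p}$.*

We have made two typographical corrections to the original statement. It transposes $\Gamma$ in $Q_n^*$, where the dimensions would not conform, and it omits the factors $\sqrt n$ in the covariances. Including $c(\gamma)/n$ in $g$, as the original does, changes the expansion only by $O_p(n^{-1})$.

The criteria JEAIC and JEBIC evaluate $\ell$ at the WGEE estimator $\hat\gamma$ and the dropout estimator $\hat\theta_{ML}$. The usual WGEE for a candidate model has estimating function $Kg_i$, where $K$ is a constant matrix with one row for each component of $\gamma$. It selects the first $p$ mean equations together with, for example, the sum of the lag equations (exchangeable) or the first lag equation (AR1).

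**Theorem 2.** *Assume Conditions 1–3, and let $K\Delta$ be nonsingular. Suppose $(\hat\gamma,\hat\theta_{ML})$ is consistent, $\sum_is_i(\hat\theta_{ML})=0$, and $K\sum_ig_i(\hat\gamma,\hat\theta_{ML})=o_p(n^{1/2})$. Then*

$$
\ell(\hat\gamma,\hat\theta_{ML})=\ell(\hat\eta_{EL})+n(\hat\gamma-\hat\gamma_{EL})'V_*^{-1}(\hat\gamma-\hat\gamma_{EL})+o_p(1).\tag{4}
$$

*Moreover, $\hat\gamma-\hat\gamma_{EL}=o_p(n^{-1/2})$ if and only if $\Lambda K'=\Delta B$ for some matrix $B$.*

This is the efficiency criterion of the generalized method of moments (Hansen, 1982; Breusch et al., 1999), applied after adjusting for the dropout score. Theorem 2 of Chen et al. (2019) asserts the equivalence under further conditions in their supplement. We do not reproduce those conditions. Since our criterion is necessary, any sufficient conditions for estimators of this form must imply it.

## 3. Discussion

The proof of Theorem 1 applies Lemma 1 with two choices of $a$. A vector of length $n^{-1/2}$ along the sample mean gives consistency and the rate. The vector $M^{-1}\bar x$ gives feasibility and the quadratic approximation. That approximation is needed at only two points, the estimator and its linearization. The only limit theorems used are the central limit theorem and the uniform law of large numbers.

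The dropout structure enters only in Step 1 of the proof. Steps 2–4 therefore also prove the normal and chi-squared limits of Qin and Lawless (1994) for general smooth estimating equations. We have assumed fixed dimensions, a known dispersion parameter and correctly specified models. The behavior of the selection criteria under misspecification is outside the scope of these theorems.

## Supporting Information

### Appendix A. Proof of Lemma 1

Put $t_i=a'(x_i-\bar x)$, so that $\sum_it_i=0$ and $\sum_it_i^2=n\,a'Ma$. For $|t|\le\tau$, the logarithmic series gives $t-\log(1+t)\le t^2/\{2(1-\tau)\}$. Hence, with either sign,

$$
-2\sum_i\log(1\pm t_i)\le\frac{n\,a'Ma}{1-\tau}.\tag{A.1}
$$

Any feasible weights satisfy $\sum_ip_it_i=-a'\bar x$. So $\log u\le u-1$ gives

$$
\sum_i\log(np_i)+\sum_i\log(1+t_i)\le\sum_i\{np_i(1+t_i)-1\}=-n\,a'\bar x.
$$

Together with (A.1) for the plus sign, this proves (2).

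If $Ma=\bar x$, the weights $p_i=(1-t_i)/n$ are positive, sum to one, and satisfy $\sum_ip_ix_i=\bar x-Ma=0$. So (A.1) for the minus sign gives $\ell\le n\,a'Ma/(1-\tau)$. Since now $a'\bar x=a'Ma$, this bound and (2) are the two halves of (3). ∎

### Appendix B. Proof of Theorem 1

**Step 1: Separate the dropout score.** Given $F$, the dropout pattern takes $T$ values $r$. Their model probabilities $\pi_\theta(r)$ are positive and have score $s(\theta)$. Under $\pi_\theta$, each $R_j/\omega_j(\theta)$ has mean one and $s(\theta)$ has mean zero. Also, $g$ is affine in the ratios $R_j/\omega_j$, with coefficients that depend only on $(F,\gamma)$. Therefore the finite sum

$$
\sum_r\pi_\theta(r)\,G(F,r;\gamma_0,\theta)
$$

does not depend on $\theta$. Differentiating at $\theta_0$ and averaging over $F$ gives $E(\partial G/\partial\theta')=-EGs'$, that is,

$$
\Gamma=-Egs',\qquad E(\partial s/\partial\theta')=-\Omega^{-1}.
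$$

This is the generalized information identity (Pierce, 1982; Robins et al., 1995).

Now replace the upper block $g_i$ of $G_i$ by $g_i+\Gamma\Omega s_i$, and keep the name $G_i$. This fixed invertible linear map leaves $c$, the ratio (1) and the validity of the conditions unchanged. By the identity, at $\eta_0$,

$$
\Psi:=EGG'=\begin{pmatrix}\Lambda&0\\0&\Omega^{-1}\end{pmatrix},\qquad
J:=E\frac{\partial G}{\partial\eta'}=\begin{pmatrix}\Delta&0\\0&-\Omega^{-1}\end{pmatrix},\qquad
Z_n:=n^{-1/2}\sum_iG_i=\sqrt n\begin{pmatrix}Q_n^*\\S_{n\theta}\end{pmatrix}.
$$

Here $\Psi$ is positive definite, $J$ has full column rank, and $Z_n\to_dN(0,\Psi)$. Write $\|v\|^2=v'\Psi^{-1}v$.

**Step 2: Sample averages.** Let $z_n(\eta)/\sqrt n$ and $M_n(\eta)$ be the mean and covariance of the vectors $x_i=G_i(\eta)+c(\gamma)/n$. The shift $c/n$ cancels on centering and contributes $O(n^{-1/2})$ to $z_n$, uniformly in $\eta$.

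The envelope $b_i=\sup_{\mathcal N}|G_i|$ satisfies, for each $\epsilon>0$,

$$
\Pr(\max_ib_i>\epsilon\sqrt n)\le\epsilon^{-2}E\{b^2\,1(b>\epsilon\sqrt n)\}\to0.
$$

Hence $\kappa_n:=2n^{-1/2}\max_ib_i=o_p(1)$, and $\max_i|x_i-\bar x|\le\sqrt n\,\kappa_n$ for every $\eta\in\mathcal N$.

We use the uniform law of large numbers in the following form (Newey and McFadden, 1994, Lemma 2.4). If a function of one observation is continuous in $\eta$ on a compact set and has an integrable envelope, then its expectation is continuous, and its sample average converges to that expectation uniformly in probability. Apply this to $G$ and $GG'$ on $\mathcal N$, and to $\partial G/\partial\eta'$ on $\mathcal B$. It gives $\sup_{\mathcal N}|M_n|=O_p(1)$. It also gives, for any random $\eta_n\to_p\eta_0$ with $\delta_n=\sqrt n(\eta_n-\eta_0)$,

$$
M_n(\eta_n)\to_p\Psi,\qquad z_n(\eta_n)=Z_n+\{J+o_p(1)\}\delta_n+o_p(1).\tag{B.1}
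$$

The second relation follows by integrating the sample Jacobian along the segment from $\eta_0$ to $\eta_n$.

**Step 3: Apply Lemma 1.** We claim that, for any random $\eta_n\in\mathcal N$, we have $\ell(\eta_n)=O_p(1)$ if and only if $\delta_n=O_p(1)$, and that in this case

$$
\ell(\eta_n)=\|Z_n+J\delta_n\|^2+o_p(1).\tag{B.2}
$$

Write $z=z_n(\eta_n)$ and $M=M_n(\eta_n)$.

Suppose $\ell(\eta_n)=O_p(1)$. Take $a=n^{-1/2}z/|z|$, or $a=0$ if $z=0$. Then $\tau\le\kappa_n$, and (2) gives, with probability tending to one,

$$
2|z|\le\ell(\eta_n)+\frac{|M|}{1-\kappa_n}=O_p(1).
$$

By the uniform law, the function $EG(\cdot)$ evaluated at $\eta_n$ therefore tends to zero in probability. This function is continuous on the compact set $\mathcal N$ and vanishes only at $\eta_0$, so $\eta_n\to_p\eta_0$. Now (B.1) gives $\{J+o_p(1)\}\delta_n=O_p(1)$, and full column rank gives $\delta_n=O_p(1)$.

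Conversely, suppose $\delta_n=O_p(1)$. By (B.1), $z=Z_n+J\delta_n+o_p(1)=O_p(1)$ and $M\to_p\Psi$. Take $a=n^{-1/2}M^{-1}z$, so that $Ma=\bar x$ and $\tau\le\kappa_n|M^{-1}z|=o_p(1)$. Then (3) gives $\ell(\eta_n)=z'M^{-1}z+o_p(1)$. This is (B.2), and it shows that $\ell(\eta_n)=O_p(1)$.

**Step 4: Complete the square.** Since $J$ and $\Psi$ are block diagonal, the minimizer of $\|Z_n+J\delta\|^2$ is

$$
\tilde\delta=-(J'\Psi^{-1}J)^{-1}J'\Psi^{-1}Z_n=\sqrt n\begin{pmatrix}-V_*A_*Q_n^*\\ \Omega S_{n\theta}\end{pmatrix}=O_p(1).
$$

For every $\delta$,

$$
\|Z_n+J\delta\|^2=\|Z_n+J\tilde\delta\|^2+\|J(\delta-\tilde\delta)\|^2.\tag{B.3}
$$

The point $\tilde\eta=\eta_0+\tilde\delta/\sqrt n$ lies in $\mathcal B$ with probability tending to one; redefine it as $\eta_0$ otherwise. By Step 3, $\ell(\tilde\eta)=O_p(1)$.

Whenever $\ell(\tilde\eta)<\infty$, a maximizer exists. Indeed, the pairs of nonnegative weights and points of $\mathcal N$ that satisfy the equality constraints in (1) form a compact set. On that set $\prod_inp_i$ is continuous and has a positive maximum, at which every $p_i>0$.

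We have $0\le\ell(\hat\eta_{EL})\le\ell(\tilde\eta)+o_p(1)$, where the first inequality is (2) with $a=0$. So Step 3 applies to $\hat\eta_{EL}$ as well. With $\hat\delta=\sqrt n(\hat\eta_{EL}-\eta_0)$, (B.2) and (B.3) give

$$
\|J(\hat\delta-\tilde\delta)\|^2=\ell(\hat\eta_{EL})-\ell(\tilde\eta)+o_p(1)\le o_p(1).
$$

Hence $\hat\delta=\tilde\delta+o_p(1)$, which is part (1).

Part (2) follows because $\tilde\delta$ is a fixed linear function of $Z_n$, with covariance $(J'\Psi^{-1}J)^{-1}=\operatorname{diag}(V_*,\Omega)$.

For part (3), let $P$ be the orthogonal projection onto the column space of $\Psi^{-1/2}J$, which has dimension $\tilde p$. Then

$$
\ell(\hat\eta_{EL})=\|Z_n+J\tilde\delta\|^2+o_p(1)=|(I-P)\Psi^{-1/2}Z_n|^2+o_p(1)\to_d\chi^2_{\tilde L-\tilde p}.\qquad∎
$$

### Appendix C. Proof of Theorem 2

Let $\eta_n=(\hat\gamma',\hat\theta_{ML}')'$. Since $\sum_is_i(\hat\theta_{ML})=0$, the substitution in Step 1 does not change $z_n(\eta_n)$. Hence $\operatorname{diag}(K,I)z_n(\eta_n)=o_p(1)$. The matrix $\operatorname{diag}(K,I)J$ is invertible, so (B.1) gives

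$$
\hat\gamma-\gamma_0=-(K\Delta)^{-1}KQ_n^*+o_p(n^{-1/2}),\qquad \hat\theta_{ML}-\theta_0=\Omega S_{n\theta}+o_p(n^{-1/2}).
$$

Equation (4) now follows from (B.2), (B.3) and Theorem 1(1).

Put $N=V_*A_*-(K\Delta)^{-1}K$. Then $\sqrt n(\hat\gamma-\hat\gamma_{EL})$ is asymptotically normal with mean zero and covariance $N\Lambda N'$. As $\Lambda$ is positive definite, the two estimators are equivalent exactly when $N=0$.

If $N=0$, then $K=K\Delta V_*\Delta'\Lambda^{-1}$, so $\Lambda K'=\Delta B$ with $B=V_*(K\Delta)'$. Conversely, if $\Lambda K'=\Delta B$, then $K=B'A_*$ and $K\Delta=B'V_*^{-1}$. Thus $B$ is invertible and $(K\Delta)^{-1}K=V_*A_*$. ∎

## References

Breusch, T., Qian, H., Schmidt, P., and Wyhowski, D. (1999). Redundancy of moment conditions. *Journal of Econometrics* **91**, 89–111.

Chen, C., Shen, B., Zhang, L., Xue, Y., and Wang, M. (2019). Empirical-likelihood-based criteria for model selection on marginal analysis of longitudinal data with dropout missingness. *Biometrics* **75**, 950–965. arXiv:1804.07430.

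Chen, C., Wang, M., Wu, R., and Li, R. (2020). A robust consistent information criterion for model selection based on empirical likelihood. arXiv:2006.13281.

Duchi, J. C., Glynn, P. W., and Namkoong, H. (2021). Statistics of robust optimization: A generalized empirical likelihood approach. *Mathematics of Operations Research* **46**, 946–969.

Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica* **50**, 1029–1054.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* **73**, 13–22.

Namkoong, H. (2026). Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics*, Volume 4, 2111–2245. Elsevier.

Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* **72**, 219–255.

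Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* **75**, 237–249.

Owen, A. B. (1991). Empirical likelihood for linear models. *Annals of Statistics* **19**, 1725–1747.

Owen, A. B. (2013). Self-concordance for empirical likelihood. *Canadian Journal of Statistics* **41**, 387–397.

Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. *Econometrica* **57**, 1027–1057.

Peng, H. and Schick, A. (2013). Empirical likelihood approach to goodness of fit testing. *Bernoulli* **19**, 954–981.

Peng, H. and Schick, A. (2018). Maximum empirical likelihood estimation and related topics. *Electronic Journal of Statistics* **12**, 2962–2994.

Pierce, D. A. (1982). The asymptotic effect of substituting estimators for parameters in certain types of statistics. *Annals of Statistics* **10**, 475–478.

Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. *Annals of Statistics* **22**, 300–325.

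Qin, J., Zhang, B., and Leung, D. H. Y. (2009). Empirical likelihood in missing data problems. *Journal of the American Statistical Association* **104**, 1492–1503.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1995). Analysis of semiparametric regression models for repeated outcomes in the presence of missing data. *Journal of the American Statistical Association* **90**, 106–121.
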